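# Evolution of Cooperation on Sparse Networks: The Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean-field formula of Fotouhi, Momeni, Allen and Nowak places the critical benefit-to-cost ratio $b^*$ of a large sparse network at its mean degree, and it is numerically accurate even for heavy-tailed degrees. We determine how much of this can be guaranteed, for death–birth updating with averaged payoffs and weak selection on connected unweighted networks of size $N$. If no subgraph has mean degree above $d$, and no node holds too large a share of the links, then $b^*\le d+O(\Psi)$, where $\Psi\ln(1+\Psi/d)=\ln N$. The correction has the best possible order. Among large networks grown with at most $m$ links per newcomer, with $2\le m\le N^{0.01}$ and degrees at most $N^{0.97}$, the largest threshold is $2m+\Theta(\Psi)$, where $d=2m$. For fixed $m$, and for planar networks with the same degree cap, it is $\Theta(\ln N/\ln\ln N)$, although the mean-field value stays bounded. A rewiring that preserves the joint degree distribution lowers the threshold of our examples to at most $2m+6$, so no formula based on that distribution removes the error. Trees behave differently: if their largest degree is $o(N)$, their threshold is bounded.

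---

Whether cooperation spreads through a population depends on who interacts with whom. On a large network in which everyone has $k$ neighbors, weak selection under death–birth updating favors cooperation when the benefit-to-cost ratio exceeds $k$ [1,2]. For unequal degrees, Konno [3] proposed replacing $k$ by the mean degree of a neighbor, which diverges on many heavy-tailed networks. Allen et al. [4] expressed the critical ratio $b^*$ of any network exactly through meeting times of random walks. Fotouhi, Momeni, Allen and Nowak [5] treated all remeeting times as equal and obtained a mean-field formula, which they applied to stochastic block models. They found it accurate also on seven heavy-tailed families chosen as unfavorable tests. At least four of these families are grown with five or fewer links per newcomer. We ask how large $b^*$ can be on a network grown in this way when the attachment rule is arbitrary.

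The exact formula immediately bounds $b^*$ in terms of the largest degree, but that degree can be a power of $N$. The closest earlier result we know is due to Allen, Lippner and Nowak [6]. On large weighted expanders whose nodes all have the same total weight, they show that a ratio above the mean degree divided by the spectral gap suffices. An unweighted network has equal total weights only if it is regular, and they leave open whether similar bounds hold in general. It is also known that $b^*$ can lie below the mean degree [4,7], and that small networks with the same degrees can have different thresholds [4].

Here we prove an upper bound that needs neither regularity nor a spectral gap, only a limit on the share of links held by one node. It has the shape of the mean-field formula, with the mean degree replaced by that of the densest subgraph plus a correction. For trees the correction is a constant. For two or more links per newcomer, up to $N^{0.01}$, we construct networks that attain the correction up to a constant factor. The upper bound and the construction both follow from one inequality for remeeting times.

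We use the model of [5]. The network is simple, undirected and connected, with $N\ge2$ nodes. Node $x$ has neighbor set $\mathcal N_x$ and degree $k_x$. The first two moments of the degree distribution are $\mu_1$ and $\mu_2$, and $K=N\mu_1$ is the total degree. A cooperator pays $c$ to give $b$, and the payoff $f_x$ is averaged over neighbors. At each step a uniformly chosen node copies a neighbor $x$ with probability proportional to $1+\delta f_x$. The limit $\delta\to0$ is taken at a fixed network.

The meeting times satisfy $\tau_{xx}=0$ and, for $x\ne y$,

$$
\tau_{xy}=1+\frac1{2k_x}\sum_{z\in\mathcal N_x}\tau_{zy}+\frac1{2k_y}\sum_{z\in\mathcal N_y}\tau_{xz}.\tag{1}
$$

Thus $\tau_{xy}$ is the expected number of steps, or twice the expected time, until two independent rate-one random walks from $x$ and $y$ meet. The remeeting time and the two-step return probability are

$$
\tau_x=1+\frac1{k_x}\sum_{y\in\mathcal N_x}\tau_{xy},\qquad p_x=\frac1{k_x}\sum_{y\in\mathcal N_x}\frac1{k_y}.\tag{2}
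$$

For a set $S$ of nodes, put

$$
A(S)=\sum_{x\in S}k_x\tau_x,\qquad B(S)=\sum_{x\in S}k_xp_x\tau_x,
$$

and write $A$ and $B$ for the sums over all nodes. We take two facts from [4], in the notation of [5]. First, the first-order advantage of a cooperator over a defector in fixation probability has the sign of $b(B-2K)-c(A-2K)$. Hence

$$
b^*=\frac{A-2K}{B-2K}.\tag{3}
$$

Second,

$$
\sum_xk_x^2\tau_x=K^2.\tag{4}
$$

Setting all $\tau_x$ equal gives the mean-field formula of [5], which can be written as

$$
b^*_{\rm MF}=\frac{N_{\rm MF}-2}{N_{\rm MF}/\mu_1-2},\qquad N_{\rm MF}=\frac{N\mu_1^2}{\mu_2}.\tag{5}
$$

To bound $b^*$ it is enough to bound $A/B$. Let $N'=K/k_{\max}$, where $k_{\max}$ is the largest degree. Then $N_{\rm MF}\ge N'$, and (4) gives $A/K\ge N'$. Suppose that $A/B\le\beta$ and $N'>2\beta$. Then $A\ge B>2K$. Since $(a-2)/(a/\beta-2)$ is nonincreasing for $a>2\beta$, Eq. (3) yields

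$$
\frac AB\le b^*\le\frac{N'-2}{N'/\beta-2}.\tag{6}
$$

If $N'\ge4\beta^2$, the right side is at most $\beta+1$. Some restriction on $k_{\max}$ is unavoidable, because a star has $b^*=\infty$ [4].

We now derive the inequality that replaces the assumption of equal remeeting times. Let $P$ be the transition matrix of the random walk, and let $P_t=e^{-t(I-P)}$. With $T=(\tau_{xy})$ and $J$ the all-ones matrix, Eqs. (1) and (2) read

$$
(I-P)T+T(I-P)^{\mathsf T}=2J-2\,\mathrm{diag}(\tau_z).
$$

McAvoy [8] uses this Sylvester form to compute meeting times quickly. Fix $x\ne y$, and consider the row vector with entries $v_t(z)=P_t(x,z)-P_t(y,z)$. Its entries sum to zero, and $\dot v_t=-v_t(I-P)$. The derivative of $v_tTv_t^{\mathsf T}$ is therefore $2\sum_z\tau_zv_t(z)^2$. The quadratic form equals $-2\tau_{xy}$ at $t=0$ and tends to zero, so

$$
\tau_{xy}=\sum_z\tau_z\int_0^\infty\big[P_t(x,z)-P_t(y,z)\big]^2dt.\tag{7}
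$$

Let $x$ and $y$ be neighbors, and let $\eta_{xy}\ge0$ be the sum of the terms of (7) with $z\ne x,y$. For the term $z=x$, the inequalities $v^2\ge2e^{-t}v-e^{-2t}$ and $P_t(x,x)\ge e^{-t}$ give

$$
2\int_0^\infty v_t(x)^2dt\ge1-\epsilon_{xy},\qquad \epsilon_{xy}:=4\int_0^\infty e^{-t}P_t(y,x)\,dt.
$$

Treating $z=y$ in the same way, we get

$$
2\tau_{xy}\ge(1-\epsilon_{xy})\tau_x+(1-\epsilon_{yx})\tau_y+2\eta_{xy}.\tag{8}
$$

By reversibility, $(P^\ell)_{xx}$ is the $\ell$th moment of a probability measure on $[-1,1]$. Hence $(P^\ell)_{xx}\le(P^2)_{xx}=p_x$ for $\ell\ge2$. Also $P_{xx}=0$, and so

$$
\sum_{y\in\mathcal N_x}\epsilon_{xy}=4k_x\sum_{\ell\ge1}2^{-\ell}(P^\ell)_{xx}\le2k_xp_x.\tag{9}
$$

Summing (8) over $y\in\mathcal N_x$ and using $\sum_{y\in\mathcal N_x}\tau_{xy}\le k_x\tau_x$ gives

$$
\sum_{y\in\mathcal N_x}(\tau_y-\tau_x+2\eta_{xy})\le\sum_{y\in\mathcal N_x}(\epsilon_{xy}\tau_x+\epsilon_{yx}\tau_y).
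$$

Now sum over $x$ in any set $S$. The differences along links inside $S$ cancel. Writing $S^+$ for $S$ together with its neighbors, we obtain from (9)

$$
\boxed{\;\sum_{x\in S}\ \sum_{y\in\mathcal N_x\setminus S}(\tau_y-\tau_x)+2\sum_{x\in S}\sum_{y\in\mathcal N_x}\eta_{xy}\le4B(S^+).\;}\tag{10}
$$

In particular, the net change of the remeeting time across any cut is at most $4B$. Large departures from the mean-field assumption thus force $B$ to be large, and a large $B$ helps cooperation.

To turn this into a bound, let $d$ be any number such that every subgraph has mean degree at most $d$. Define $\Psi=\Psi(d,N)>0$ by

$$
\Psi\ln(1+\Psi/d)=\ln N.\tag{11}
$$

From $u/(1+u)\le\ln(1+u)\le u$ we have

$$
\sqrt{d\ln N}\le\Psi\le\sqrt{d\ln N}+\ln N.\tag{12}
$$

For fixed $d$, Eq. (11) gives $\Psi\sim\ln N/\ln\ln N$.

Let $\bar\tau_x=k_x^{-1}\sum_{y\in\mathcal N_x}\tau_y$. Exchanging the order of summation shows that $\sum_x\bar\tau_x=B$ and $\sum_xk_x(\tau_x-\bar\tau_x)=0$. Applying (10) to $S=\{x:\bar\tau_x>\tau_x\}$, we find

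$$
\sum_xk_x(\tau_x-\bar\tau_x)_+=\sum_xk_x(\bar\tau_x-\tau_x)_+\le4B.\tag{13}
$$

Write $A=A_++A_-$, where $A_+$ and $A_-$ are the sums over links $xy$ of $\max(\tau_x,\tau_y)$ and $\min(\tau_x,\tau_y)$. For each $\theta>0$, the set $\{x:\bar\tau_x>\theta\}$ spans at most $d/2$ links per node. Integrating over $\theta$ gives $\sum_{\rm links}\min(\bar\tau_x,\bar\tau_y)\le dB/2$. By (13), replacing $\bar\tau$ by $\tau$ increases this sum by at most $4B$. Therefore

$$
2A_-\le(d+8)B.\tag{14}
$$

Next apply (10) to $S=\{x:\tau_x\le\theta\}$ and integrate against $d\theta/\theta$. This step is a discrete form of a standard truncation argument for elliptic equations [9]. By (4), all $\tau_x$ lie in $[1,N^4]$. A link with $\tau_x<\tau_y$ crosses the cut exactly when $\tau_x\le\theta<\tau_y$. Hence

$$
(A_+-A_-)\ln\frac{A_+}{A_-}\le\sum_{\rm links}(\tau_y-\tau_x)\ln\frac{\tau_y}{\tau_x}\le16B\ln N.\tag{15}
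$$

The first inequality holds because $(u-w)\ln(u/w)$ is jointly convex and homogeneous of degree one.

Put $\xi=A/B-d-8$ and suppose that $\xi>0$. By (14), $A_+-A_-\ge\xi B$ and $A_+/A_-\ge1+2\xi/(d+8)$. Eq. (15) then gives

$$
\xi\ln\Big(1+\frac{2\xi}{d+8}\Big)\le16\ln N.
$$

Since $d\ge1$, we have $32/(d+8)\ge1/d$, and comparison with (11) shows that $\xi\le16\Psi$. Together with (6), this proves the following.

**Result 1.** *Suppose that every subgraph of a connected network has mean degree at most $d$, and let*

$$
\beta=d+8+16\,\Psi(d,N).
$$

*Then $A/B\le\beta$. If $N'=N\mu_1/k_{\max}$ exceeds $2\beta$, then*

$$
0<b^*\le\frac{N'-2}{N'/\beta-2}.\tag{16}
$$

When $\ln N\ll d\ll N'$, the rule $b/c>(1+o(1))d$ is therefore sufficient for cooperation, however unequal the degrees are. We say that a network is *grown with at most $m$ links per newcomer* if its nodes can be ordered so that each has at most $m$ earlier neighbors. Such networks are also called $m$-degenerate, and for them we may take $d=2m$. For planar networks we may take $d=6$.

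The case $m=1$ is that of trees, where the logarithm can be removed. We first note that, on any network,

$$
\tau_{xz}\ge\tau_x/3\qquad(z\ne x).\tag{17}
$$

Meeting times obey the triangle inequality, because two coalescing walks that have each merged with a third have merged with one another. Dropping the last sum in (1) therefore gives $\tau_{xz}\ge1+\frac12(\tau_x-1-\tau_{xz})$, which implies (17).

Let $x$ and $y$ be neighbors in a tree. Start two independent rate-one walks at $y$, and let them continue after meetings. Let $q$ be the probability that one of them reaches $x$ before the pair returns to $(y,y)$. The number of stays at $(y,y)$ before $x$ is reached has mean $1/q$, and each stay has mean duration $1/2$. Hence

$$
\frac1{2q}=\int_0^\infty u(t)^2dt,
$$

where $u(t)$ is the probability that a single walk from $y$ is at $y$ at time $t$ and has not visited $x$. We have $u(t)\le P_t(y,y)\le e^{-t}+p_y$. The walk can first enter $x$ only from $y$, so $\int_0^\infty u(t)\,dt=k_y$. It follows that $1/(2q)\le1+k_yp_y$.

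Call the components left by deleting $y$ branches. Call a step from $y$ *decisive* if it goes to $x$ or enters the branch occupied by the other walker. With probability at least $q$, a decisive step precedes the return to $(y,y)$. Before the first of these two events, the walkers cannot meet again, and neither is in the branch of $x$. In every such state, a step to $x$ has at least the rate of the other kind of decisive step. So, with probability at least $q/2$, the pair reaches a state $(x,z)$ with $z\ne x$ before remeeting. By (17), $\tau_y\ge q\tau_x/6$, and thus

$$
\tau_x\le12(1+k_yp_y)\tau_y.\tag{18}
$$

Root the tree and apply (18) to each non-root node $y$ and its parent $x$. This gives

$$
A=\sum_{\rm links}(\tau_x+\tau_y)\le13\sum_y\tau_y+12B.
$$

By (13), $\sum_y\tau_y\le\sum_y\bar\tau_y+4B=5B$, and we arrive at a bound independent of $N$.

**Result 2.** *On every tree $A/B\le77$, so (16) holds with $\beta=77$ whenever $N'>154$. In particular, $0<b^*\le77+o(1)$ on trees with $k_{\max}=o(N)$.*

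We now show that the correction in Result 1 is needed as soon as $m\ge2$. Let $\nu=N^{0.01}$ and $2\le m\le\nu$, with $N$ large. From here on, implied constants are absolute, and $o(1)$ terms are uniform in $m$. With $\Psi=\Psi(2m,N)$, set

$$
j=\lfloor\Psi/300\rfloor,\quad h=2j+1,\quad r=m-1,\quad s=r+j,\quad D=r+s=2m+j-2.
$$

By (12), $j^2/m\to\infty$ and $j=o(\nu)$.

The network consists of a central node $o$ and $M=\lceil2\nu^3\rceil$ modules. Each module has four parts.

- **Layers** $V_0,\dots,V_h$. The layer $V_0$ is a clique of $m$ nodes, one of which is joined to $o$ by a link called the bridge. The other sizes are $|V_{i+1}|=\lceil s|V_i|/r\rceil$. Each node of $V_{i+1}$ in turn is joined to the next $r$ nodes of $V_i$, in cyclic order. For $i<h$, every node of $V_i$ then has $s$ or $s+1$ children.
- **Hubs** $z_1,\dots,z_m$.
- **Connectors.** Each node of $V_h$ has $s$ connectors as its own children. Each connector is also joined to $z_1,\dots,z_{m-1}$.
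- **Followers**, each joined to all $m$ hubs.

Since $(j+1)/r\le\Psi/(2m)$ and $h\le\Psi/100$, Eq. (11) gives

$$
|V_h|\le m\Big(1+\frac{j+1}r\Big)^h\le m\nu\le\nu^2.
$$

Thus a module has $O(\nu^3)$ connectors. The center, layers and connectors of the whole network have total degree $O(\nu^7)$.

We add followers until there are $N$ nodes. Write their number as $Mn+2a+a'$, with $a'\in\{4,5\}$ and $4\le a\le M/2+4$. Give $n+2$ followers to each of $a$ modules, $n+1$ to each of $a'$ modules, and $n$ to each of the rest. Every module is then one of at least four identical ones. Every hub has degree $(1+o(1))n$, and $n\sim N/M$.

The order center, layers, hubs, connectors, followers shows that the network is grown with at most $m$ links per newcomer. For $m=2$ it is planar: a module is then a tree whose leaves are joined to $z_1$, with a complete bipartite graph on the two hubs and their followers attached at $z_1$. For all $m$ in our range,

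$$
k_{\max}\le N^{0.97},\qquad\mu_1=2m+o(1),\qquad N'\ge\nu^3.
$$

Eq. (5) therefore predicts $b^*_{\rm MF}=2m+o(1)$. Result 1 gives $A/B=O(\nu)$, so (6) applies.

The prediction fails because the hubs, though far from the bridge, contribute heavily to its meeting time in (7). Inequality (10) then forces a net drop in remeeting time across each successive layer. These drops put substantial weight on nodes with small $p_x$.

To prove this, fix a hub $z$, its module $\Lambda$, and the bridge $ov$ of that module. Send a unit flow from $v$ down the layers, splitting it equally among children, and from the connectors into $z_1$. By induction, a link from $V_i$ to a child carries at most $(r/s)^i/s$. The flows on each level sum to one, so the energy is at most

$$
\frac1s\sum_{i\ge0}(r/s)^i+\frac1s\le\frac2j.
$$

The followers give an effective resistance of at most $2/n$ between $z_1$ and $z$. By Thomson's principle [10], the resistance between $o$ and $z$ is at most $1+2/j+2/n\le2$.

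The mean commute time between two nodes equals the total degree times their effective resistance [11]. The graph on $\Lambda\cup\{o\}$ has total degree at most $3mk_z$, so a walk from $z$ reaches $o$ in mean time at most $6mk_z$. It has done so by time $t_0=24mk_z$ with probability at least $3/4$. By symmetry, a walk from $o$ is in $\Lambda$ at any given time with probability at most $1/4$. Hence the walk from $z$ is outside $\Lambda$ at time $t_0$ with probability at least $1/2$.

By reversibility, $k_z\sum_{x\in\Lambda}P_t(z,x)=\sum_{x\in\Lambda}k_xP_t(x,z)$. The derivative of the right side is $P_t(o,z)-P_t(v,z)$, because only the bridge leaves $\Lambda$. The Cauchy–Schwarz inequality now gives

$$
\int_0^{t_0}\big[P_t(v,z)-P_t(o,z)\big]^2dt\ge\frac{(k_z/2)^2}{t_0}=\frac{k_z}{96m}.\tag{19}
$$

From now on, $V_i$ denotes the union of the $i$th layers of all modules. Likewise $Z$, $W$ and $F$ denote all hubs, connectors and followers. Put

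$$
U=\{o\}\cup V_0\cup\dots\cup V_{h-1}\cup W,\qquad G=A(U)/D,\qquad H=A(Z)/m.
$$

The degrees of the neighbors give $p_x\le1/D$ on $U$, $p_x\le1/m$ on $V_h$, $p_x=1/m$ on $Z$, and $p_x\le1/n$ on $F$. Consequently

$$
B(U)\le G,\qquad B(Z)=H,\qquad mB(F)\le mA/n=o(B).\tag{20}
$$

By (19), the sum of $\eta_{ov}$ over all bridges is at least $H/96$. Let $\theta_i=\sum_{x\in V_i}\tau_x$. Apply (10) to $S=\{o\}\cup V_0\cup\dots\cup V_i$, where $0\le i\le h-2$. Each bridge is counted twice in the sum of $\eta$, and $S^+\subseteq U$. Therefore

$$
(s+1)\theta_i-r\theta_{i+1}\ge\Phi:=\frac H{24}-4G.\tag{21}
$$

Suppose that $\Phi>0$. For $0\le i\le j$ we can iterate (21) $j$ times. Since $((s+1)/r)^j\ge1+j^2/r\ge2$, this gives

$$
\theta_i\ge\frac{\Phi}{j+1}\Big[1-\Big(\frac r{s+1}\Big)^j\Big]\ge\frac{\Phi}{2(j+1)}.
$$

All nodes in the layers have degree at least $D$, so $G\ge\theta_0+\dots+\theta_j\ge\Phi/2$. This also holds trivially when $\Phi\le0$. Hence

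$$
H\le144\,G.\tag{22}
$$

Next apply (10) to $S=Z\cup F$, whose boundary consists of the links from hubs to connectors. A hub $z$ has fewer than $k_z/m$ such links, so

$$
r\sum_{y\in W}\tau_y-H\le4\big[H+B(F)+G\big].
$$

As $m\le2r$, Eqs. (20) and (22) give $A(W)=O(G)+o(B)$. For a connector $y$ with parent $x$, Eq. (17) gives $k_y\tau_y\ge\tau_{xy}\ge\tau_x/3$. Each $x\in V_h$ has $s\ge k_x/2$ connectors, so $A(V_h)\le6A(W)$. It follows that

$$
B\le G+H+B(F)+A(V_h)=O(G)+o(B).
$$

Absorbing the last term into the left side, we conclude that

$$
B,\quad A(W),\quad A(V_h)\quad\text{are all }O(G).\tag{23}
$$

Finally, (10) applied to the complement of $Z$ gives $A(Z)\le A(F)+A(W)+4B$. We split $A-2mB=\sum_xk_x\tau_x(1-2mp_x)$ over $U$, $V_h$, $Z$ and $F$:

$$
\begin{aligned}
A-2mB&\ge(j-2)G-A(V_h)-A(Z)+A(F)-2mB(F)\\
&\ge\big(j-O(1)\big)G.
\end{aligned}
$$

Since $j\to\infty$ and $B=O(G)$, Eq. (6) yields

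$$
b^*\ge A/B\ge2m+\Omega(\Psi).\tag{24}
$$

One might hope to repair the mean-field formula by including higher moments of the degrees, or correlations between the degrees of neighbors. A rewiring of the same network rules this out. Arrange the modules in a cycle. In each module choose $\lfloor n/2\rfloor$ followers, and move their link from $z_m$ to the hub $z_m$ of the next module. Every node keeps its degree, and hubs still have only neighbors of degree $m$. The joint distribution of the degrees at the two ends of a link is therefore unchanged, and the same growth order works.

We bound the meeting times of the rewired network through its spectral gap. Fix a hub $z^*$. For a function $\phi$ with $\phi(z^*)=0$, let $\mathcal E=\sum_{\rm links}[\phi(x)-\phi(y)]^2$. Then $\phi(x)^2$ is at most $\mathcal E$ times the effective resistance between $x$ and $z^*$ [10]. There are three contributions to $\sum_xk_x\phi(x)^2$.

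- Every hub is connected to $z^*$ by a chain of $O(M)$ hubs in which consecutive ones share at least $\lfloor n/2\rfloor$ followers. Its resistance to $z^*$ is $O(M/n)$. The hubs thus contribute $O(KM/n)\mathcal E=O(\nu^7)\mathcal E$.
- A follower $y$ satisfies $k_y\phi(y)^2\le2\sum_{z\in\mathcal N_y}\{[\phi(y)-\phi(z)]^2+\phi(z)^2\}$. The followers thus also contribute $O(\nu^7)\mathcal E$.
- The other nodes have total degree $O(\nu^7)$ and lie within distance $h+3=O(\nu)$ of a hub. They contribute $O(\nu^8)\mathcal E$.

The spectral gap is therefore $\gamma=\Omega(\nu^{-8})$. The spectral expansion of $P_t$ [10] gives, for every $x$,

$$
P_t(x,z^*)\ge\frac{k_{z^*}}K\big(1-Ke^{-\gamma t}\big),
$$

and $k_{z^*}/K=\Omega(\nu^{-4})$. From any starting pair, after a suitable time $O(\nu^8\ln N)$, both walks are at $z^*$ with probability $\Omega(\nu^{-8})$. All meeting and remeeting times are consequently $O(\nu^{16}\ln N)$.

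The nodes outside $Z\cup F$ thus contribute $O(\nu^{23}\ln N)$ to $A$. This is at most $B$, since $B=\sum_x\bar\tau_x\ge N=\nu^{100}$. Moreover $A(Z)=mB(Z)\le mB$, and (10) with $S=Z$ gives $A(F)\le A(Z)+4B$. Hence $A/B\le2m+5$. Since $N'\ge4(2m+5)^2$, Eq. (6) gives $b^*\le2m+6$. We have proved the following.

**Result 3.** *There is an absolute constant $c_0>0$ with the following property. For all sufficiently large $N$ and all $2\le m\le N^{0.01}$, there are two connected networks on $N$ nodes, grown with at most $m$ links per newcomer and with $k_{\max}\le N^{0.97}$, that have the same degree sequence and the same joint degree distribution. Both have $b^*_{\rm MF}=2m+o(1)$, but their true thresholds satisfy*

$$
b_1^*\ge2m+c_0\,\Psi(2m,N),\qquad0<b_2^*\le2m+6.
$$

*For $m=2$ the first network is planar.*

Every connected network with $k_{\max}\le N^{0.97}$ has $N'\ge N^{0.03}$. For large $N$, this exceeds $4\beta^2$ in Result 1 throughout the present range of $m$. Results 1 and 3 therefore match. Among such networks grown with at most $m$ links per newcomer,

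$$
\max b^*=2m+\Theta\big(\Psi(2m,N)\big)\qquad(2\le m\le N^{0.01}).\tag{25}
$$

The excess over $2m$ has order $\ln N/\ln\ln N$ for fixed $m$, and order $\sqrt{m\ln N}$ for $m\ge\ln N$. The maximum over planar networks with the same degree cap is also $\Theta(\ln N/\ln\ln N)$. Any formula that uses only $N$ and the joint degree distribution must err by $\Omega(\Psi)$ on one of the two networks in Result 3.

These conclusions carry over to every symmetric $2\times2$ game. With payoffs $a_{\rm CC},a_{\rm CD},a_{\rm DC},a_{\rm DD}$, weak selection favors C over D when $\sigma a_{\rm CC}+a_{\rm CD}>a_{\rm DC}+\sigma a_{\rm DD}$, where the structure coefficient is $\sigma=(b^*+1)/(b^*-1)$ [12]. Result 1 guarantees $\sigma\ge1+2/\beta$ whenever $N'\ge4\beta^2$. Over the networks in (25), the smallest value of $\sigma-1$ is $2/(2m+\Theta(\Psi))$.

In summary, with a bounded number of links per newcomer and degrees at most $N^{0.97}$, no attachment rule can push the threshold for cooperation above order $\ln N/\ln\ln N$. Two links per newcomer suffice to reach that order, while one does not. This is the extent to which the accuracy observed in [5] on grown networks survives in the worst case. Our constants are not optimized, and the bounds do not account for the close numerical agreement at a few hundred nodes. The best constant in (25) and the largest limiting threshold of trees with $k_{\max}=o(N)$ remain open.

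---

[1] H. Ohtsuki, C. Hauert, E. Lieberman and M. A. Nowak, *A simple rule for the evolution of cooperation on graphs and social networks*, Nature **441**, 502 (2006).

[2] Y.-T. Chen, *Sharp benefit-to-cost rules for the evolution of cooperation on regular graphs*, Ann. Appl. Probab. **23**, 637 (2013).

[3] T. Konno, *A condition for cooperation in a game on complex networks*, arXiv:1003.0088.

[4] B. Allen, G. Lippner, Y.-T. Chen, B. Fotouhi, N. Momeni, S.-T. Yau and M. A. Nowak, *Evolutionary dynamics on any population structure*, Nature **544**, 227 (2017).

[5] B. Fotouhi, N. Momeni, B. Allen and M. A. Nowak, *Evolution of cooperation on stochastic block models*, arXiv:1807.03093.

[6] B. Allen, G. Lippner and M. A. Nowak, *Evolutionary games on isothermal graphs*, arXiv:1903.10478.

[7] B. Fotouhi, N. Momeni, B. Allen and M. A. Nowak, *Conjoining uncooperative societies facilitates evolution of cooperation*, Nat. Hum. Behav. **2**, 492 (2018).

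[8] A. McAvoy, *Meeting times on graphs in near-cubic time*, arXiv:2604.18872.

[9] L. Boccardo and T. Gallouët, *Non-linear elliptic and parabolic equations involving measure data*, J. Funct. Anal. **87**, 149 (1989).

[10] D. Aldous and J. A. Fill, *Reversible Markov Chains and Random Walks on Graphs*, unfinished monograph (2002), Chap. 3.

[11] A. K. Chandra, P. Raghavan, W. L. Ruzzo, R. Smolensky and P. Tiwari, *The electrical resistance of a graph captures its commute and cover times*, Comput. Complexity **6**, 312 (1996).

[12] C. E. Tarnita, H. Ohtsuki, T. Antal, F. Fu and M. A. Nowak, *Strategy selection in structured populations*, J. Theor. Biol. **259**, 570 (2009).
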